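# Model Form Identification in High-Dimensional Functional Linear Regressions When the Simple Space Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

The MoFI procedure of Guo, Li and Du (2026) labels each coefficient of a functional linear model as null, simple or complex, given a finite-dimensional space of simple functions. We determine how much signal is needed when only the dimension of that space is given. We consider Gaussian predictors with comparable covariances, coefficients in the unit ball of a reproducing kernel Hilbert space (RKHS), and simple effects that outnumber the complex ones in every direction of the simple space. Let $G$ be the minimal strength of the simple effects and $\bar G$ the minimal distance of the complex effects from the simple space. We prove lower bounds on $G$, on $\bar G$, and on the product $G\bar G$. When the simple effects have at least a two-to-one majority, one procedure attains all three bounds up to constants, at error probabilities polynomially small in the number of predictors. It requires either a known covariance and a sufficiently sparse model, or a moderate number of predictors. For finitely many independent predictors with eigenvalues of order $k^{-2r}$ and $G=\bar G=n^{-\beta}$, consistency is possible exactly when $\beta<r/(4r+1)$. MoFI is guaranteed for all $\beta<1/4$, so its guarantee does not survive the loss of the simple space.

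## 1. Introduction

Regression on many curves is common in neuroimaging and environmental monitoring. The standard model is

$$Y_i=\sum_{j=1}^p\int_0^1X_{ij}(t)\beta_j(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Cai and Yuan (2012) developed RKHS prediction theory for one predictor, and Guo, Li and Hsing (2024) studied variable selection for large $p$. In the spirit of Zhang, Cheng and Liu (2011), Guo, Li and Du (2026), henceforth GLD, went on to classify each nonzero $\beta_j$. It is *simple* if it lies in a prescribed finite-dimensional space, and *complex* otherwise. Their theorem places one lower bound on the signal strengths and a separate one on the complex deviations.

The prescribed space is a substantial input, as the following example shows.

**Example (EEG waveforms).** GLD motivate their method with a Gaussian waveform whose latency is shared by the electrodes and whose amplitude varies among them. Their data analysis fixes three latencies in advance. An investigator may believe that most active electrodes share a few waveforms without knowing what those waveforms are.

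We ask how far the theory of GLD extends to this situation. The main obstruction is easy to describe. Suppose that most simple effects have strength $G$, and that one further effect has constant strength. Tilting the simple space by an angle of order $\bar G$ makes the strong effect complex. The tilt moves each weak effect by only about $G\bar G$. Moreover, a weak effect has room in the RKHS ball for a rough perturbation, so the tilt can be hidden at high frequencies.

Several lines of work are related.

- The separation rate for testing one function is classical (Baraud, 2002; Ingster and Suslina, 2003). Hilgert, Mas and Verzelen (2013) treat functional regression. Our bound on $\bar G$ alone is this rate.
- Our bound on $G$ alone is a nonparametric analogue of the exact recovery threshold for Gaussian mixtures in Ndaoud (2022).
- Counting conditions for recovering a subspace in the presence of outliers appear in Liu et al. (2016) and Maunu and Lerman (2019). Xu, Caramanis and Sanghavi (2012) give a convex method.
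- Tian, Gu and Feng (2025) obtain estimation rates for regression tasks that share a subspace, allowing outlier tasks and unequal signal strengths.
- Jiao and Chan (2023) group functional covariates by the shape of their coefficients.

To our knowledge, neither the product threshold nor the joint characterization below appears in this literature.

Our **main contributions** are as follows. The assumptions are stated in Sections 2 and 3.

1. We prove three lower bounds, which hold already for independent predictors with a known covariance (Theorem 1).
2. We give a procedure that attains them when the simple effects have a two-to-one majority (Theorem 2 and Corollary 3). This holds for any summable eigenvalue sequence, under one of two growth conditions. No irrepresentable condition is used.
3. We locate the guarantee of GLD relative to these limits (Corollary 4). With fixed $p$, independent predictors and polynomially decaying eigenvalues, it cannot hold without the simple space. In their ultra-high-dimensional regime, it holds without that space under our covariance and majority conditions.

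Section 2 defines the problem and the procedure, Section 3 states the theory, and Section 4 treats computation. Section 5 lists what remains open. Proofs are in the Appendix.

## 2. Methodology

Let all $\beta_j$ belong to the RKHS of one strictly positive definite kernel with integral operator $\mathscr K$. As in GLD, write $\beta_j=\mathscr K^{1/2}f_j$ and $\widetilde X_{ij}=\mathscr K^{1/2}X_{ij}$. The $\mathbb L_2$ norm $\|f_j\|$ is then the RKHS norm of $\beta_j$, and (1) becomes

$$Y_i=\sum_{j=1}^p\langle\widetilde X_{ij},f_j\rangle+\varepsilon_i .$$

The errors are iid $N(0,\sigma^2)$ and independent of the predictors.

**Condition A.** The vectors $\widetilde X_i=(\widetilde X_{i1},\dots,\widetilde X_{ip})$ are iid centered Gaussian with covariance $\mathscr T$. There is an injective positive operator $\Gamma$, with eigenvalues $1=\mu_1\ge\mu_2\ge\cdots$ and $\operatorname{tr}\Gamma\le\tau$, such that for some $b\ge1$,

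$$b^{-1}\boldsymbol\Gamma\preceq\mathscr T\preceq b\,\boldsymbol\Gamma,\qquad \boldsymbol\Gamma=\operatorname{diag}(\Gamma,\dots,\Gamma).$$

Signal strength is measured by $|f|=\|\Gamma^{1/2}f\|$, and $\operatorname{dist}$ refers to this norm. Fix positive integers $M,s,m$ and $q$ with $s+m\le q\le p$, and fix $G,\bar G\in(0,1]$.

**Condition B.** We have $\max_j\|f_j\|\le1$, and $\mathcal S=\{j:f_j\ne0\}$ has at most $q$ elements. There is an $M$-dimensional space $V$ such that, with $\mathcal S_0=\{j\in\mathcal S:f_j\in V\}$ and $\mathcal S_1=\mathcal S\setminus\mathcal S_0$:

- **(B1)** $|f_j|\ge G$ for $j\in\mathcal S_0$.
- **(B2)** $\mathcal S_1$ has at most $s$ elements, and $\operatorname{dist}(f_j,V)\ge\bar G$ for $j\in\mathcal S_1$.
- **(B3)** Every $(M-1)$-dimensional subspace of $V$ is at distance at least $G$ from at least $s+m$ of the simple effects.

Let $\mathcal F$ be the class of coefficient vectors satisfying Condition B. The goal is to recover $(\mathcal S_0,\mathcal S_1)$ without knowing $V$.

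**Remark 1.** For $M=1$, (B3) follows from (B1) once there are $s+m$ simple effects. In general it makes $V$ unique. Indeed, a second valid space would contain all but $s$ of the simple effects, and by (B3) the remaining ones span $V$. We call $m$ the *margin*. With margin zero the labels are not identifiable (Appendix B.1).

The procedure uses four *scores* $y^{[1]},\dots,y^{[4]}$ and a positive operator $\Lambda$, constructed in Section 4. Each block $y_j^{[i]}$ is a nearly unbiased estimate of $\theta_j=\Lambda^{1/2}f_j$. For $w\in\mathbb R^p$, write $y_w=\sum_jw_jy_j$, and define $\theta_w$ in the same way. Vectors indexed by a subset are padded with zeros, and $e_j$ is the $j$th unit vector.

Let $\Pi_t$ be the projection onto the eigenvectors of $\Lambda$ with eigenvalues above $t$. For a small constant $a$, set

$$t_1=a^2G^2,\qquad t_2=a^2\bar G^2,\qquad t_3=a^2G^2\bar G^2 .$$

Let $Q_t$ be the symmetrization of the matrix $\big(\langle\Pi_ty_j^{[1]},\Pi_ty_k^{[2]}\rangle\big)_{j,k}$, and write $Q_t(w)=w^\top Q_tw$. The first three steps aim at $J=\{j:f_j\in V\}=\mathcal S_1^c$.

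### 2.1 Step-One (Candidate Sets)

For each $M$-element set $A\subset\{1,\dots,p\}$, let

$$B(A)=\Big\{j:\min_{c\in[-1,1]^A}Q_{t_2}(e_j-c)\le\bar G^2/4\Big\}.$$

Let $\mathcal L$ be the list of those $B(A)$ that have at least $p-s$ elements.

### 2.2 Step-Two (Pooling)

For an index set $D$, put $\mathcal W_D=\{w\in\mathbb R^D:\|w\|_1\le1,\ \|w\|_\infty\le1/m\}$. A *frame* for $D$ is a matrix $W=(w_1,\dots,w_M)$ with columns in $\mathcal W_D$ and

$$\tfrac14G^2I\preceq W^\top Q_{t_1}W\preceq2G^2I .$$

For each $D=B\cap B'$ with $B,B'\in\mathcal L$, choose a frame if one exists, using only $Q_{t_1}$. Each column satisfies $\|w_l\|_2^2\le1/m$, so it reduces the noise variance by a factor of $m$.

### 2.3 Step-Three (Model Form Identification)

Given the frame for $D$, define for $i=3,4$ and $u\in\mathbb R^M$

$$\zeta_j^{[i]}(u)=\Pi_{t_2}y_j^{[i]}-G^{-1}\Pi_{t_3}y^{[i]}_{Wu},\qquad
\widehat J(D)=\Big\{j:\min_{\|u\|\le9b}\langle\zeta_j^{[3]}(u),\zeta_j^{[4]}(u)\rangle\le\bar G^2/4\Big\}.$$

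Set $\widehat J(D)=\emptyset$ if $D$ has no frame. The two cutoffs differ on purpose: the pooled effects must be examined at higher frequencies than the effect being tested.

Select a set $\widehat J\in\mathcal L$ satisfying $\widehat J(\widehat J\cap B)=\widehat J$ for every $B\in\mathcal L$, and put $\widehat{\mathcal S}_1=\widehat J^{\,c}$. If there is no such set, the output is arbitrary.

### 2.4 Step-Four (Variable Selection)

With the frame for $D=\widehat J$, put

$$\widehat{\mathcal S}_0=\Big\{j\in\widehat J:\ \sum_{l=1}^M\langle\Pi_{t_1}y^{[3]}_{w_l},\Pi_{t_1}y_j^{[4]}\rangle^2>G^4/36\Big\}.$$

Enumerating minimal subsets goes back to Fischler and Bolles (1981). Selecting among candidates by pairwise tests follows Birgé (2006).

## 3. Theory

### 3.1 Notation and Preliminaries

Let $d(t)=\#\{k:\mu_k>t\}$ and $\mathcal N(\lambda)=\sum_k\mu_k/(\mu_k+\lambda)$. Define

$$\epsilon^2(N,x)=\min\big\{t>0:\ Nt\ge x+\sqrt{x\,d(t)}\big\}.$$

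The minimum exists because $d$ is nonincreasing and right-continuous. For a target error probability $e^{-L}$, put

$$\epsilon_1=\epsilon(nm,mL),\qquad\epsilon_2=\epsilon(n,L),\qquad\epsilon_3=\epsilon(nm,L).$$

The definition gives $\epsilon^2(N,x)\ge x/N$ and $\epsilon_1,\epsilon_3\le\epsilon_2$. For $k\ge m$, it also gives

$$\epsilon_1^2\le\sqrt{k/m}\;\epsilon^2(nk,kL),\qquad \epsilon_3^2\le(k/m)\,\epsilon^2(nk,L). \tag{2}$$

If $\mu_k\asymp k^{-2r}$ with $r>1/2$, and $\alpha=2r/(4r+1)$, then for $1\le L\le n$,

$$\epsilon_1\asymp\sqrt{\frac Ln}+\Big(\frac{\sqrt L}{n\sqrt m}\Big)^{\alpha},\qquad
\epsilon_2\asymp\sqrt{\frac Ln}+\Big(\frac{\sqrt L}{n}\Big)^{\alpha},\qquad
\epsilon_3\asymp\sqrt{\frac L{nm}}+\Big(\frac{\sqrt L}{nm}\Big)^{\alpha}. \tag{3}$$

Under the trace bound alone, $d(t)\le\tau/t$, and the right sides of (3) are upper bounds with $\alpha=1/3$.

The *error* of an estimator is $\sup_{f\in\mathcal F}\Pr_f\{(\widehat{\mathcal S}_0,\widehat{\mathcal S}_1)\ne(\mathcal S_0,\mathcal S_1)\}$.

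### 3.2 Lower Bounds

**Theorem 1.** *Let Condition A hold with $\mathscr T=\boldsymbol\Gamma$ known and $\mu_{M+1}\ge\kappa>0$. Put $k=s+m$, and assume $Mk+s\le q\le\sqrt n$ and $3\le L\le n$. There is $c=c(M,\sigma,\tau,\kappa)>0$ with the following property. If $G,\bar G\le c$, then every estimator has error greater than $e^{-L}$ whenever at least one of the following holds:*

1. $G\le c\,\epsilon(nk,kL)$;
2. $\bar G\le c\,\epsilon(n,L)$;
3. $G\bar G\le c\max\big\{\epsilon(nk,L),\sqrt{L/(nm)}\big\}$.

The second bound holds even when $V$ is known. The third has no counterpart in GLD, whose Conditions 5 and 9 constrain the two signal levels separately.

### 3.3 Selection Consistency

Put $\nu=\min(G,\bar G,\sqrt m\,G\bar G)$.

**Theorem 2.** *Let Condition A hold, and let $3+\log p\le L\le n$. There are constants $a=a(M,b)$ and $C=C(M,b,\sigma,\tau)$ with the following property. Suppose that*

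$$G\ge C\epsilon_1,\qquad \bar G\ge C\epsilon_2,\qquad G\bar G\ge C\epsilon_3, \tag{4}$$

*and that one of these settings applies:*

- *Setting I: $\mathscr T$ and $\Gamma$ are known, and $n\ge C(q^3+q^2L)$.*
- *Setting II: $\mathscr T$ and $\Gamma$ are unknown, and $n\ge C\{p\,\mathcal N(\nu^2/q)+L\}$.*

*Then the procedure of Section 2 has error at most $e^{-L}$.*

**Corollary 3.** *Assume the hypotheses on the design, on $q$ and on $G,\bar G\le c$ in Theorem 1, together with Setting I and $3+\log p\le L\le n$. Let $s\le m$, and put*

$$\Xi=\min\{G/\epsilon_1,\ \bar G/\epsilon_2,\ G\bar G/\epsilon_3\}.$$

*The minimax error is at most $e^{-L}$ if $\Xi\ge C$, and exceeds $e^{-L}$ if $\Xi\le c/2$. If $d(t)\le A\log(e/t)$ for $t\le1$ and $L\ge\log n$, the same holds for every $s$, with constants that also depend on $A$.*

**Remark 2.** **(i)** Once $G\ge C\epsilon_1$, the critical value of $\bar G$ is of order $\epsilon_2+\epsilon_3/G$. Suppose the second terms dominate in (3). Then this value is

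$$\epsilon_2\Big(1+\frac1{G\,m^{\alpha}}\Big).$$

Thus the classical rate $\epsilon_2$ is retained exactly when $G\gtrsim m^{-\alpha}$. The exponent is smaller than the value $1/2$ that averaging would suggest, because weak effects can hide rougher tilts.

**(ii)** The last statement of Corollary 3 covers exponentially decaying eigenvalues, such as those produced by the Gaussian kernel in the application of GLD. The region (4) is then $G,\bar G\gtrsim\sqrt{L/n}$ and $G\bar G\gtrsim\sqrt{L/(nm)}$.

### 3.4 Consequences for MoFI

**Corollary 4.** **(a)** *Fix $p,q,s,m,M$ with $M(s+m)+s\le q$. Let $\mathscr T=\boldsymbol\Gamma$ be fixed and known, with $\mu_k\asymp k^{-2r}$ and $r>1/2$. Let $G=\bar G=n^{-\beta}$ with $\beta>0$. Some estimator has error tending to zero if and only if $\beta<r/(4r+1)$.*

**(b)** *Consider the ultra-high-dimensional regime of GLD:*

$$\log p=O(n^{1-2\varsigma}),\quad q\asymp n^{\varsigma},\quad G\asymp n^{-\varsigma/2},\quad\bar G\asymp n^{-1/4+\varsigma/2},\quad0<\varsigma<1/4 .$$

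*Suppose that Condition B holds with any margin $m\ge1$, and that Condition A holds for the active predictors. Suppose also that a screening step recovers $\mathcal S$ with probability tending to one. Then the Setting II procedure, applied to the selected predictors, recovers $(\mathcal S_0,\mathcal S_1)$ with probability tending to one.*

**Remark 3.** **(i)** In the setting of (a), the theorem in Section 3.2 of GLD gives consistency for all $\beta<1/4$ when $V$ is supplied (Appendix A). Since $r/(4r+1)<1/4$ for every $r$, no method can reproduce that guarantee without $V$. As $r$ decreases to $1/2$, the attainable exponent falls to $1/6$.

**(ii)** The functional elastic-net screening of GLD does not use the simple space, and it is consistent under their Conditions 1–5 and tuning rules. Part (b) therefore replaces the known simple space and their Conditions 6–8 by our Conditions A and B, at the same signal orders.

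## 4. Algorithm

Split the sample into five parts of size $n_0=\lfloor n/5\rfloor$, numbered $0,\dots,4$.

**Setting I.** Take $\Lambda=\Gamma$. For $\phi\in\mathbb L_2^p$, let $X_i^*(\phi)$ be the variable in the closed linear span of $\widetilde X_i$ that satisfies

$$\mathbb E\{X_i^*(\phi)\langle\widetilde X_i,g\rangle\}=\langle\boldsymbol\Gamma^{1/2}g,\phi\rangle\quad\text{for all }g.$$

By Condition A and the Riesz theorem, it exists and has variance at most $b\|\phi\|^2$. Given a pilot $\tilde f$, define a score on one part of the sample by

$$\langle y,\phi\rangle=\langle\boldsymbol\Gamma^{1/2}\tilde f,\phi\rangle+n_0^{-1}\sum_iR_iX_i^*(\phi),\qquad R_i=Y_i-\langle\widetilde X_i,\tilde f\rangle. \tag{5}$$

This is the usual debiasing step (Javanmard and Montanari, 2014). Only finite-dimensional projections of $y$ are needed.

First compute (5) on part 0 with zero pilot. Set $\tilde f_j=\Gamma^{-1/2}\Pi_{1/q}y_j$ for the $q$ blocks with largest $\|\Pi_{1/q}y_j\|$, and $\tilde f_j=0$ for the others. With this pilot, compute $y^{[i]}$ on part $i$ for $i=1,\dots,4$.

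**Setting II.** Put $\lambda=a^2\nu^2/(6b^3q)$. Let $\mathscr T_n^{[i]}$ be the sample covariance on part $i$, and let $\widehat\Gamma$ be the first diagonal block of $\mathscr T_n^{[1]}$. Take $\Lambda=2b(\widehat\Gamma+\lambda I)$ and $y_j^{[i]}=\Lambda^{1/2}\hat f_j^{[i]}$, where

$$\hat f^{[i]}=(\mathscr T_n^{[i]}+\lambda I)^{-1}n_0^{-1}\sum_{h\in\text{part }i}Y_h\widetilde X_h .$$

For fixed $M$, the search for frames is the only step that may take more than polynomial time. The following result removes this difficulty when each simple effect is strong enough to be detected on its own.

**Proposition 5.** *If in addition $G\ge C\epsilon_2$, then Theorem 2 remains true when the frames are found by $p^{O(M)}$ linear programs.*

## 5. Discussion

When the simple space must be learned, the two signal levels of model form identification become coupled. Their product must exceed the testing radius for $nm$ observations, in addition to the separate bounds on each level.

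Our results leave several questions open.

- For $s\gg m$ and polynomially decaying eigenvalues, Theorems 1 and 2 both apply but need not match.
- With an unknown covariance and $p\gg n$, we rely on a separate screening step.
- The procedure takes $M,s,m,q,b,G$ and $\bar G$ as inputs, and we have not studied adaptation.
- For $\epsilon_1\ll G\ll\epsilon_2$ we have no polynomial-time method. This range resembles sparse principal component detection (Berthet and Rigollet, 2013), but we prove no computational lower bound.

## Appendix

### A. An Example for the Technical Conditions

Let $\mathscr T=\mathbf R\otimes\Gamma$, where $\mathbf R$ is the AR(1) correlation matrix with parameter $\rho\in[0,1)$, as in Appendix A of GLD. Condition A holds for every such $\rho$, with $b=(1+\rho)/(1-\rho)$.

Now let $\rho=0$, and supply MoFI with the simple space $\mathscr K^{1/2}V$. In the notation of GLD, write $\widetilde X_j^{(1)}$ as a linear function of the simple scores $\mathbf Z_j$ plus a residual $U_j$ independent of $\mathbf Z_{\mathcal S}$. Their projection $H_{\mathcal S}$ removes the first term, so

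$$\mathscr A^{(j,j')}=(1-\#\mathcal S\cdot M/n)\operatorname{Cov}(U_j,U_{j'}).$$

This vanishes for $j\ne j'$, so their Conditions 3, 4, 7 and 8 hold. The squared signal in their Condition 9 equals $(1-\#\mathcal S\cdot M/n)\operatorname{dist}^2(f_j,V)$.

For fixed $p$ and $\beta<1/4$, take their four penalties to be suitable small multiples of $n^{-2\beta}$. Their tuning requirements and Conditions 5 and 9 then hold for large $n$, and their error bound tends to zero. This justifies Remark 3(i).

### B. Technical Proofs

#### B.1. Proof of Theorem 1

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence, if $\mathrm{KL}\le L/4$ and $L\ge3$, one error is at least

$$\tfrac14e^{-L/4}>2e^{-L}. \tag{6}$$

Let $\psi_i$ be the eigenfunctions of $\Gamma$, scaled so that $|\psi_i|=1$. Then $\|\psi_i\|^2=1/\mu_i$. For $t=\epsilon^2(N,x)$, put $d_-=\#\{i:\mu_i\ge t\}$. Letting $t'\uparrow t$ in the definition of $\epsilon$ gives

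$$Nt\le x+\sqrt{x\,d_-}. \tag{7}$$

If $d_->n$, the trace bound also gives $t\le\tau/n$.

The following second-moment calculation is of the type used by Verzelen and Villers (2010).

**Lemma 6.** *Let $k'\in\{1,k\}$ and $t=\epsilon^2(nk',L)$. There is a random $h\in\operatorname{span}\{\psi_i:i>M\}$ with $|h|=1$ and $\|h\|^2\le1/\min(t,\kappa)$ that has the following property. For any $f$ and any $w\in\mathbb R^p$ with $\|w\|_2^2\le c_1k't$, the mixture of the laws with coefficients $(f_j+w_jh)_j$ has divergence at most $L/4$ from the law with coefficients $f$. Here $c_1=c_1(M,\sigma,\tau)>0$.*

*Proof.* Put $d=\max\{\min(d_-,n)-M,1\}$. Then $d\le n$ and $\mu_{M+d}\ge\min(t,\kappa)$. Use (7) if $d_-\le n$, and use $nk't\le\tau\sqrt n$ otherwise. In both cases,

$$nk't\le\tau\sqrt{M+1}\,(L+\sqrt{Ld}).$$

Take $h=d^{-1/2}\sum_{i\le d}\omega_i\psi_{M+i}$ with independent random signs $\omega_i$. Put $v=\|w\|_2^2/\sigma^2$. For small $c_1$ we have $nv\le(L+\sqrt{Ld})/20$. In particular, $v\le1/10$ and $nv^2\le L/100$.

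For two sign vectors put $\rho=v\langle\omega,\omega'\rangle/d$. Integrating first over the noise and then over the Gaussian design, the expected product of the two likelihood ratios is

$$\{(1-\rho)^2-v^2\}^{-n/2}\le\exp(n\rho+5nv^2).$$

Here we used $-\log(1-z)\le z+z^2$ with $z=2\rho+v^2$ and $|z|\le3v$. Moreover,

$$\mathbb Ee^{n\rho}=\cosh^d(nv/d)\le\exp\min\{nv,(nv)^2/(2d)\}\le e^{L/10},$$

as one sees by treating $d\le L$ and $d>L$ separately. Thus $\mathrm{KL}\le\log(1+\chi^2)\le L/4$. ∎

**Common part of the constructions.** Put $\varrho=\sqrt\kappa/2$, $g=\sqrt{2M}\,G$ and $\gamma=2\bar G/\varrho$. For small $c$ we have $g\le\varrho/2$ and $\gamma\le1$.

Take disjoint index sets $I_0$ of size $s$ and $I_1,\dots,I_M$ of size $k$, and fix $j_0\in I_0$. Set $f_j=\varrho\psi_l$ on $I_l$ for $1\le l<M$. All coefficients not specified are zero.

Every simple space below has the form $V(u)=\operatorname{span}(\psi_1,\dots,\psi_{M-1},u)$, with $u\in\operatorname{span}\{\psi_i:i\ge M\}$. Condition (B3) holds whenever $k$ effects are multiples of $u$ of strength at least $\sqrt MG$. The reason is that a unit vector of $V(u)$ has some coordinate of size at least $M^{-1/2}$ along these orthogonal axes.

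**Bound 3, first term.** Take $h$ from Lemma 6 with $k'=k$. Under both hypotheses set $f_j=\varrho\psi_M$ on $I_0$. On $I_M$, set $f_j=g\psi_M$ under the first hypothesis and $f_j=g(\psi_M+\gamma h)$ under the second.

Under the first, all nonzero effects lie in $V(\psi_M)$. Under the second, the simple space is $V(\psi_M+\gamma h)$. The effects in $I_0$ are then complex, at distance $\varrho\gamma/\sqrt{1+\gamma^2}\ge\bar G$.

Since $g\gamma$ is a constant multiple of $G\bar G$, a small $c$ ensures $\|g\gamma h\|\le1/2$ and $kg^2\gamma^2\le c_1kt$. Both hypotheses therefore lie in $\mathcal F$, and Lemma 6 and (6) apply.

**Bound 3, second term.** Put $u=\psi_M+\gamma\psi_{M+1}$. Under both hypotheses, set $f_j=\varrho\psi_M$ on $I_0$ and $f_j=\varrho u$ on $s$ elements of $I_M$. On the other $m$ elements of $I_M$, set $f_j=g\psi_M$ under the first hypothesis and $f_j=gu$ under the second.

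Both vectors lie in $\mathcal F$, with simple spaces $V(\psi_M)$ and $V(u)$. The two groups of size $s$ exchange labels. The divergence is $nmg^2\gamma^2/(2\sigma^2)\le L/4$, so (6) applies. If $m=0$, the two laws coincide, which proves the last claim of Remark 1.

**Bound 2.** Set $f_j=\varrho\psi_M$ on $I_0\cup I_M$. Under the second hypothesis add $\bar Gh$ to $f_{j_0}$, with $h$ from Lemma 6 for $k'=1$. For small $c$ we have $\|\bar Gh\|\le1/2$, and Lemma 6 and (6) apply.

**Bound 1.** Let $t=\epsilon^2(nk,kL)$. By (7), $nt\le L+\sqrt{Ld_-/k}$.

Suppose first that $d_-\le64(M+1)kL$ or $d_->n$. Then $nt$ is at most a constant multiple of $L$. Set $f_j=\varrho\psi_M$ on $I_M$, and compare $f_{j_0}=0$ with $f_{j_0}=G\psi_M$. The divergence is $nG^2/(2\sigma^2)\le L/4$.

Otherwise $d=d_--M$ satisfies $32L\le d\le n$ and $nt\le3\sqrt{Ld/k}$. Let $h=d^{-1/2}\sum_{i\le d}\omega_i\psi_{M+i}$ with standard Gaussian $\omega_i$. Set $f_j=gh$ on $I_M$, and compare $f_{j_0}=0$ with $f_{j_0}=gh$.

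By the chi-squared bounds of Laurent and Massart (2000), $1/2\le|h|^2\le2$ except with probability $2e^{-d/16}\le e^{-L}$. On this event $\|gh\|^2\le2g^2/t\le1$, so both vectors lie in $\mathcal F$ with simple space $V(h)$.

Subtract the known effects from the responses and condition on the design. The two mixtures are centered Gaussian with covariances

$$\Sigma_0=\sigma^2I+\frac{g^2}dUU^\top,\qquad\Sigma_1=\sigma^2I+\frac{g^2}d(U+Z)(U+Z)^\top .$$

Here $U$ and $Z$ are independent $n\times d$ matrices with iid $N(0,k)$ and $N(0,1)$ entries. The sum of the two directed divergences is

$$\tfrac12\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}\|_F^2\le\|\Sigma_1-\Sigma_0\|_F^2/(2\sigma^4).$$

We have $\mathbb E\|UZ^\top\|_F^2=n^2dk$ and $\mathbb E\|ZZ^\top\|_F^2=nd(n+d+1)$. Averaging over the design therefore gives

$$\mathrm{KL}\le\frac{7n^2kg^4}{\sigma^4d}\le\frac{252M^2c^4}{\sigma^4}L\le\frac L4 .$$

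Subtracting the exceptional probability $e^{-L}$ from (6) completes the proof. ∎

#### B.2. Two Lemmas for the Upper Bound

**Lemma 7 (scores).** *Fix $a\in(0,1)$. Under the hypotheses of Theorem 2 with $C$ large enough, there are a $\sigma$-field $\mathcal G$ and an event in $\mathcal G$ of probability at least $1-e^{-L}/2$ on which the following hold.*

- *The operator $\Lambda$ is $\mathcal G$-measurable, $\Gamma\preceq\Lambda\preceq9b^2I$, and $\operatorname{rank}\Pi_t\le d(t/(6b^2))$ for $t\ge t_3$.*
- *Given $\mathcal G$, we have $y^{[i]}=\theta+r^{[i]}+\xi^{[i]}$, where $r^{[i]}$ is fixed and $\sum_j\|r_j^{[i]}\|^2\le a^2\nu^2$. The $\xi^{[i]}$ are independent centered Gaussian with covariance at most $(C_0/n)I$, where $C_0=C_0(b,\sigma,\tau)$.*

*Proof for Setting I.* The first statement is immediate. For a fixed pilot put $\Delta=f-\tilde f$, $v^2=\sigma^2+\|\mathscr T^{1/2}\Delta\|^2$ and $\chi=\sum_iR_i^2/(n_0v^2)$.

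Regress $X_i^*(\phi)$ on $R_i$. This shows that, given the residuals, the score (5) is Gaussian with mean $\theta+(\chi-1)\boldsymbol\Gamma^{1/2}\Delta$ and covariance at most $b\chi v^2I/n_0$. Since $n_0\chi$ is chi-squared, $|\chi-1|\lesssim\sqrt{L/n}$ and $\chi\le2$, except with probability $2e^{-3L}$.

For the zero pilot, $v^2\le\sigma^2+bq$ and $\operatorname{rank}\Pi_{1/q}\le\tau q$. Outside a further event of probability $pe^{-3L}$,

$$\eta^2:=\max_j\|\Pi_{1/q}y_j-\theta_j\|^2\lesssim\frac1q+\frac Ln+\frac{q(q+L)}n\lesssim\frac1q .$$

If an active block is discarded, then a null block is retained, so the discarded block has $\|\theta_j\|\le2\eta$. The resulting pilot therefore satisfies $\|\boldsymbol\Gamma^{1/2}\Delta\|^2\le5q\eta^2\lesssim1$.

Let $\mathcal G$ be generated by part 0 and the residuals of the other parts. The four scores have covariance $\lesssim I/n$ and squared bias $\lesssim L/n$, with constants free of $a$. By (4), $\nu^2\ge C^2L/n$, which gives the bias bound. The total failure probability is at most $(10+p)e^{-3L}\le e^{-L}/2$.

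*Proof for Setting II.* Let $\mathcal G$ be generated by the design. We use the following result of Koltchinskii and Lounici (2017). For $N$ iid centered Gaussian elements with covariance $\Sigma$, $\|\Sigma\|\le1$, and for $x\ge1$, the sample covariance satisfies

$$\|\widehat\Sigma-\Sigma\|\lesssim\sqrt\delta+\delta,\qquad\delta=(\operatorname{tr}\Sigma+x)/N,$$

with probability at least $1-e^{-x}$.

Apply this with $x=2L$ to $(\mathscr T+\lambda)^{-1/2}\widetilde X_i$. The trace of its covariance is at most $bp\,\mathcal N(\lambda)\le6b^4a^{-2}p\,\mathcal N(\nu^2/q)$. For large $C$, with probability at least $1-4e^{-2L}$,

$$\tfrac12(\mathscr T+\lambda)\preceq\mathscr T_n^{[i]}+\lambda\preceq\tfrac32(\mathscr T+\lambda),\qquad i=1,\dots,4 .$$

It follows that

$$\Gamma+\lambda\preceq\Lambda\preceq3b^2(\Gamma+\lambda),\qquad\operatorname{diag}(\Lambda,\dots,\Lambda)\preceq6b^3(\mathscr T_n^{[i]}+\lambda).$$

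Since $m\le q$, we have $3b^2\lambda\le t_3/2$. The rank bound then follows from the min–max principle.

The ridge estimator has bias $-\lambda(\mathscr T_n^{[i]}+\lambda)^{-1}f$ and covariance at most $\sigma^2n_0^{-1}(\mathscr T_n^{[i]}+\lambda)^{-1}$. The scores therefore have squared bias at most $6b^3\lambda q=a^2\nu^2$ and covariance at most $6b^3\sigma^2I/n_0$. ∎

**Lemma 8 (cross products).** *Let $x\ge3$ and $\eta>0$. Consider two families $z_k=\vartheta_k+r_k+\xi_k$ and $z_l'=\vartheta_l'+r_l'+\xi_l'$, each with at most $e^x$ members. Assume that:*

- *the fixed vectors $\vartheta_k,\vartheta_l'$ span at most $M+1$ dimensions;*
- *the fixed vectors $r_k,r_l'$ have norm at most $\eta$;*
- *the noise families $(\xi_k)$ and $(\xi'_l)$ are centered Gaussian and independent of each other, with covariances satisfying*

$$\|\Sigma_k\|,\|\Sigma_l'\|\le\eta^2/x,\qquad\operatorname{tr}(\Sigma_k\Sigma_l')\le\eta^4/x .$$

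*Then, with probability at least $1-e^{-(M+3)x}$, for all coefficient vectors $u$ and $w$,*

$$|\langle z_u,z_w'\rangle-\langle\vartheta_u,\vartheta_w'\rangle|\le C_M\eta\big(\|u\|_1\|\vartheta_w'\|+\|w\|_1\|\vartheta_u\|+\eta\|u\|_1\|w\|_1\big). \tag{8}$$

*Proof.* Let $P$ project onto the span of the signals. After expanding the inner product, it suffices to show, uniformly in $k$ and $l$, that $\|P\xi_k\|$ and $\|P\xi_l'\|$ are $O(\eta)$, and that $\langle r_k,\xi_l'\rangle$, $\langle\xi_k,r_l'\rangle$ and $\langle\xi_k,\xi_l'\rangle$ are $O(\eta^2)$.

The coordinates of $P\xi_k$ and $P\xi_l'$ are Gaussian with variance at most $\eta^2/x$. The two mixed products are Gaussian with variance at most $\eta^4/x$.

The last product has the law of $\sum_i\gamma_ig_ig_i'$, with independent standard normal $g_i,g_i'$, where $\max\gamma_i\le\eta^2/x$ and $\sum\gamma_i^2\le\eta^4/x$. Its moment generating function is $\prod_i(1-z^2\gamma_i^2)^{-1/2}$. By Bernstein's inequality, its absolute value exceeds $(\sqrt{2A}+A)\eta^2$ with probability at most $2e^{-Ax}$.

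There are at most $(2M+5)e^{2x}$ events. A union bound with $A$ large in terms of $M$ proves the lemma. ∎

#### B.3. Proof of Theorem 2

Condition on $\mathcal G$ and on the event of Lemma 7. Constants in $O(\cdot)$ depend only on $M$ and $b$. We first choose $a$ small, and then $C$ large.

Put $\mathcal V=\Lambda^{1/2}V$. Since $\Lambda\succeq\Gamma$, Condition B has these consequences:

- $G\le\|\theta_j\|\le3b$ for $j\in\mathcal S_0$.
- Each $\theta_j$ with $j\in\mathcal S_1$ is at distance at least $\bar G$ from $\mathcal V$.
- For each unit $v\in\mathcal V$, at least $s+m$ indices $j\in\mathcal S_0$ satisfy $|\langle\theta_j,v\rangle|\ge G$.

As an estimate of $\theta_w$, the vector $\Pi_ty_w^{[i]}$ has

$$\text{bias at most }\sqrt t\,\|w\|_1+a\nu\|w\|_2,\qquad\text{covariance at most }(C_0/n)\|w\|_2^2\,\Pi_t. \tag{9}$$

Let $d_i=\operatorname{rank}\Pi_{t_i}$. If $C^2a^2\ge\max(6b^2,C_0)$, then (4) gives $d_i\le d(\epsilon_i^2)$ and $C_0\epsilon_i^2\le t_i$. Hence

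$$\frac{C_0}n\Big(L+\sqrt{\frac{Ld_1}m}\Big)\le t_1,\qquad\frac{C_0}n\big(L+\sqrt{Ld_2}\big)\le t_2,\qquad\frac{C_0}{nm}\big(L+\sqrt{Ld_3}\big)\le t_3. \tag{10}$$

**Part 1: $J$ is on the list.** For each $j$, apply Lemma 8 to the vectors $\Pi_{t_2}y_k^{[1]}$ and $\Pi_{t_2}y_k^{[2]}$, $k\in J\cup\{j\}$. Take $x=L$ and $\eta=2a\bar G$. The hypotheses follow from (9) and the second inequality in (10).

Choose an $M$-element set $A\subset\mathcal S_0$ that maximizes the volume spanned by $\{\theta_k:k\in A\}$. By Cramer's rule, each $j\in J$ has $\theta_j=\theta_c$ for some $c\in[-1,1]^A$. For this $c$, (8) gives $Q_{t_2}(e_j-c)=O(a^2)\bar G^2$.

If $j\in\mathcal S_1$, then $\rho=\|\theta_j-\theta_c\|\ge\bar G$ for every $c\in[-1,1]^A$. So

$$Q_{t_2}(e_j-c)\ge\rho^2-O(a)\bar G\rho-O(a^2)\bar G^2>\bar G^2/4 .$$

Thus $B(A)=J$, and $J\in\mathcal L$.

**Part 2: frames exist and are well conditioned.** The polytope $\mathcal W_J$ is the convex hull of the vectors with exactly $m$ nonzero entries, each equal to $\pm1/m$. There are at most $(2p)^m\le e^{mL}$ such vectors.

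Apply Lemma 8 to $\Pi_{t_1}y_w^{[1]}$ and $\Pi_{t_1}y_w^{[2]}$, indexed by these vectors, with $x=mL$ and $\eta=2aG$. The first inequality in (10) gives the required bounds

$$\frac{C_0}{nm}\le\frac{t_1}{mL},\qquad\Big(\frac{C_0}{nm}\Big)^2d_1\le\frac{t_1^2}{mL}.$$

Consequently, for every $W$ with columns in $\mathcal W_J$ and every unit $u\in\mathbb R^M$,

$$\big|Q_{t_1}(Wu)-\|\theta_{Wu}\|^2\big|\le O(a)G\|\theta_{Wu}\|+O(a^2)G^2. \tag{11}$$

So every frame for a subset of $J$ satisfies

$$G\|u\|/3\le\|\theta_{Wu}\|\le3G\|u\|\qquad\text{for all }u. \tag{12}$$

In particular, $u\mapsto\theta_{Wu}$ maps onto $\mathcal V$.

Now let $D=J\cap B$ with $B\in\mathcal L$. Then $D$ omits at most $s$ elements of $J$. For each unit $v\in\mathcal V$, there remain $m$ indices in $D$ with $|\langle\theta_j,v\rangle|\ge G$. Their signed average shows that the compact convex set $\{\theta_w:w\in\mathcal W_D\}$ has support function at least $G$. It therefore contains the ball of radius $G$ in $\mathcal V$.

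Choose $w_1,\dots,w_M\in\mathcal W_D$ so that the vectors $\theta_{w_l}/G$ are orthonormal. By (11), they form a frame.

**Part 3: the comparisons select $J$.** Condition also on the first two scores, which fixes the list and the frames. For $D=J\cap B$ with $B\in\mathcal L$, and for each $j$, apply Lemma 8 to

$$\Pi_{t_2}y_j^{[i]},\quad G^{-1}\Pi_{t_3}y_{w_1}^{[i]},\ \dots,\ G^{-1}\Pi_{t_3}y_{w_M}^{[i]},\qquad i=3,4,$$

with $x=L$ and $\eta=2a\bar G$. The signals are $\theta_j$ and the vectors $\theta_{w_l}/G$. The number of members is $M+1\le p\le e^L$, because (B3) forces at least $M+1$ simple effects.

By (9) and $\nu\le\min(\bar G,\sqrt mG\bar G)$, all biases are at most $\eta$. By the last two inequalities in (10), each covariance has operator norm at most $t_2/L$ and squared Hilbert–Schmidt norm at most $t_2^2/L$. The hypotheses of the lemma therefore hold.

If $j\in J$, then (12) gives $\theta_j=\theta_{Wu}/G$ for some $\|u\|\le9b$. At this $u$, the statistic of Step-Three is $O(a^2)\bar G^2$. If $j\in\mathcal S_1$, then $\|\theta_j-\theta_{Wu}/G\|\ge\bar G$ for every $u$, and the statistic exceeds $\bar G^2/4$ as in Part 1. Hence

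$$\widehat J(J\cap B)=J\qquad\text{for every }B\in\mathcal L .$$

This shows that $J$ satisfies the selection rule. Any other $B\in\mathcal L$ fails it, since $\widehat J(B\cap J)=J\ne B$. Thus $\widehat J=J$.

**Part 4: null and simple effects are separated.** Use the frame for $J$. For $j\in J$, apply Lemma 8 to the family $(\Pi_{t_1}y_{w_l}^{[3]})_{l\le M}$ and the single vector $\Pi_{t_1}y_j^{[4]}$, with $x=L$ and $\eta=2aG$. By (10), the covariance norms are at most $C_0/n\le t_1/L$, and the traces of their products are at most $(C_0/n)^2d_1/m\le t_1^2/L$.

By (8) and (12), each inner product in Step-Four differs from $\langle\theta_{w_l},\theta_j\rangle$ by $O(a)G(G+\|\theta_j\|)$. If $f_j=0$, the vector of these inner products has norm $O(a)G^2<G^2/6$. If $j\in\mathcal S_0$, its norm is at least $\{1/3-O(a)\}G\|\theta_j\|>G^2/6$. Hence $\widehat{\mathcal S}_0=\mathcal S_0$.

Lemma 8 was used at most $4p^{M+1}$ times, always with $x\ge L$. These applications fail with total probability at most $4e^{-2L}\le e^{-L}/2$. Adding the failure probability of Lemma 7 proves the theorem. ∎

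#### B.4. Proof of Proposition 5

Write $Q=Q_{t_1}$. For each $M$-element set $A\subset D$ with $Q_{AA}\succ0$, put $x_j=Q_{AA}^{-1/2}Q_{Aj}\in\mathbb R^M$. Solve the linear feasibility problems

$$w_l\in\mathcal W_D,\qquad x_{w_l}=\tfrac34G\,e_l,\qquad l=1,\dots,M .$$

Accept the first solution that is a frame. By Parts 2–4 of Appendix B.3, it suffices to show that one is accepted whenever $D=J\cap B$ with $B\in\mathcal L$.

Since $G\ge C\epsilon_2$, we have $(C_0/n)(L+\sqrt{Ld_1})\le t_1$. Lemma 8 therefore applies to the individual vectors $\Pi_{t_1}y_j^{[1]}$ and $\Pi_{t_1}y_j^{[2]}$, $j\in J$, with $x=L$ and $\eta=2aG$. This one further application fits within the union bound above.

Let $A$ maximize the volume within $D$, and write $\theta_j=\theta_{c_j}$ with $c_j\in[-1,1]^A$ for $j\in D$. By Part 2, the set $\{\theta_c:c\in[-1,1]^A\}$ contains the ball of radius $G$ in $\mathcal V$. So $\|c\|_1\le M\|\theta_c\|/G$ for all $c\in\mathbb R^A$.

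By (8), the linear map $\Phi:\theta_c\mapsto Q_{AA}^{1/2}c$ preserves norms up to a factor $1+O(a)$. Applying (8) again, with $\theta_{e_j-c_j}=0$, gives

$$\|x_j-\Phi\theta_j\|=\sup\{c^\top Q(e_j-c_j):c\in\mathbb R^A,\ Q(c)=1\}=O(a)G .$$

The convex set $\{x_w:w\in\mathcal W_D\}$ thus has support function at least $\{1-O(a)\}G\ge3G/4$, so the programs are feasible. Any solution satisfies $\|\theta_{Wu}\|=\{3/4+O(a)\}G\|u\|$. By (11), it is a frame. ∎

#### B.5. Proofs of the Corollaries

*Corollary 3.* For $s\le m$, combine Theorems 1 and 2 using (2) with $k\le2m$. If $d(t)\le A\log(e/t)$ and $L\ge\log n$, the definition of $\epsilon$ gives $\epsilon_1\asymp\epsilon_2\asymp\sqrt{L/n}$ and $\epsilon_3\asymp\sqrt{L/(nm)}$. Theorem 1 contains these three bounds for every $s$. ∎

*Corollary 4(a).* Note that $\alpha/2=r/(4r+1)$. If $\beta<\alpha/2$, apply Theorem 2 in Setting I with $L=\log n$, using (3). If $\beta\ge\alpha/2$, then (3) shows that $G\bar G\le c\,\epsilon(nk,L)$ for a sufficiently large fixed $L$ and all large $n$. By Theorem 1, the error stays above $e^{-L}$. ∎

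*Corollary 4(b).* On the event of correct screening, the procedure coincides with the one run on $\mathcal S$. Apply Theorem 2 to the latter, with $p$ and $q$ both replaced by $\#\mathcal S$ and with $L=\log n$.

The trace bound gives $\epsilon_1,\epsilon_2,\epsilon_3=O\{(\sqrt{\log n}/n)^{1/3}\}$. On the other hand, $G$, $\bar G$ and $\nu$ are all at least $G\bar G\asymp n^{-1/4}$. So (4) holds for large $n$. Finally,

$$\#\mathcal S\cdot\mathcal N(\nu^2/\#\mathcal S)\le\tau q^2/\nu^2=O(n^{2\varsigma+1/2})=o(n),$$

so Setting II applies. The failure probability is at most $1/n$ plus that of the screening step. ∎
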